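\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\dist}{\operatorname{dist}}

\title{A short convergence proof for Gaussian envelope bounds\\ on moments of distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moment of an unnormalized density can be bracketed by enclosing the density between two functions that are easy to integrate. Martin, Chouzenoux and Elvira do so with envelopes of tangent Gaussian functions, and analyze the convergence of the bounds through uniform equicontinuity.

We replace that argument by a one-line inequality, obtained by dividing a tangent minorant by the majorant at the same point. Integrating it gives their error bound, with a smaller constant and an explicit quadratic dependence on the mesh. The same argument proves convergence in every dimension. Two clauses of the original theorem are false as printed. We give counterexamples and prove both clauses in corrected form.
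\end{abstract}

\section{Introduction and Problem Statement}

\subsection{Introduction}

Quadrature and simulation usually return an estimate of an integral. When a guarantee is needed, a classical alternative is to trap the integrand between two tractable functions. Evans and Swartz \cite[Sec.~5.4]{ES} use piecewise polynomials. In rejection sampling the two functions are called the hat and the squeeze, and Gilks and Wild \cite{GW} obtain them from tangents and chords of the log-density. The Sandwich algorithm encloses a convex function in the same way, with an error that decays quadratically in the number of nodes \cite{Rote}. In global optimization, Breiman and Cutler \cite{BC} build envelopes from a bound on the second derivatives.

Martin, Chouzenoux and Elvira \cite{MCE} enclose a density on the whole line between piecewise Gaussian envelopes. Their main result, \cite[Thm.~1]{MCE}, controls the gap between the resulting moment bounds as the tangency points fill an explicit interval. Their proof, the only one we know of, starts with a tail estimate. Inside the interval, it uses the continuity of the Gaussian parameters to find a common Lipschitz constant, transfers this constant to the envelopes by an auxiliary lemma, and bounds the envelopes uniformly. It deduces that two families of weighted gaps are uniformly equicontinuous, and concludes from their vanishing at the nodes. We show that all these steps inside the interval can be dropped.

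\subsection{Problem Statement}

Given a differentiable $\phi:\bR\to\bR$ and an integer $k\ge0$, the quantity to be bracketed is
\[
\Ic=\int_\bR f(x)\pi(x)\,dx,\qquad f(x)=x^k,\qquad \pi(x)=e^{-\phi(x)}.
\]
The method of \cite{MCE} attaches bounds $\underline\Ic^{(n)}\le\Ic\le\overline\Ic^{(n)}$ to a finite grid $\T^{(n)}\subset\bR$. We wish to control the gap $G^{(n)}$ by the mesh $\eta_n(K)$ of the grid on a compact set $K$, where
\[
G^{(n)}=\overline\Ic^{(n)}-\underline\Ic^{(n)},\qquad
\eta_n(K)=\max_{x\in K}\dist(x,\T^{(n)}).
\]

\subsection{Paper Contributions and Outline}

The minorant and the majorant at a tangency point differ by an explicit factor in which neither $\phi$ nor its derivative appears. This bounds the \emph{relative} gap between the envelopes at each point (Lemma~\ref{lem:gap}). No comparison between their values at different points is then needed, and the theorem follows by integration.

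Comparing a squeeze with a hat through their ratio is familiar in rejection sampling; see the proportional squeezes in \cite{HLD} and the bound on the rejection probability in \cite[Prop.~1]{RLI}. From \cite{MCE} we keep the split into an interval and two tails, and the idea of treating the tails by a Gaussian majorant and Chebyshev's inequality. We reprove that estimate in a few lines (Lemma~\ref{lem:tail}). No result of \cite{MCE} is assumed.

The printed theorem needs two corrections, whatever proof is used. For even $k$, one of its tail bounds can fail for small $n$. Also, the limit $G^{(n)}\to0$ can fail for grids confined to one compact set. We prove everything else as printed, together with that tail bound for large $n$, and the limit for grids that refine every compact set.

Section~\ref{sec:bounds} recalls the construction. Section~\ref{sec:conv} contains the proof and the counterexamples. Section~\ref{sec:multi} gives the multidimensional convergence proof, which is omitted in \cite{MCE}.

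\section{Construction of the integral bounds}\label{sec:bounds}

\subsection{Gaussian tangent minorants and majorants}

We work under the hypotheses of \cite[Sec.~4]{MCE}.

\begin{assumption}\label{ass}
There are continuous functions $\beta,\nu:\bR\to(0,\infty)$ such that, for all $x,t\in\bR$,
\[
\frac{\nu(t)}2(x-t)^2\le\phi(x)-\phi(t)-\dot\phi(t)(x-t)\le\frac{\beta(t)}2(x-t)^2 .
\]
\end{assumption}

Equivalently, $\underline b(x;t)\le\pi(x)\le\overline b(x;t)$, where
\begin{align*}
\underline b(x;t)&=\exp\Big(-\phi(t)-\dot\phi(t)(x-t)-\tfrac12\beta(t)(x-t)^2\Big),\\
\overline b(x;t)&=\exp\Big(-\phi(t)-\dot\phi(t)(x-t)-\tfrac12\nu(t)(x-t)^2\Big).
\end{align*}
We write $\kappa=(\beta-\nu)/2$, which is continuous and nonnegative.

\subsection{Envelopes and integral bounds}

The method starts from one point $t_1$ and only inserts new ones. We use only the consequence
\begin{equation}\label{eq:keep}
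\T^{(1)}=\{t_1\}\subset\T^{(n)}\qquad(n\ge1).
\end{equation}
The envelopes and their difference are
\[
\underline C_n(x)=\max_{t\in\T^{(n)}}\underline b(x;t),\qquad
\overline C_n(x)=\min_{t\in\T^{(n)}}\overline b(x;t),\qquad
h^{(n)}=\overline C_n-\underline C_n .
\]
With $b_1=\overline b(\cdot\,;t_1)$, these definitions give
\begin{equation}\label{eq:order}
0\le\underline C_n\le\pi\le\overline C_n\le b_1,\qquad\text{hence}\qquad 0\le h^{(n)}\le b_1 .
\end{equation}
As $b_1$ is a Gaussian function, $M=\int_\bR|f|\,b_1$ is finite. With $f^\pm=\max(\pm f,0)$, the integral bounds are
\begin{equation}\label{eq:bounds}
\underline\Ic^{(n)}=\int\big(f^+\underline C_n-f^-\overline C_n\big),\qquad
\overline\Ic^{(n)}=\int\big(f^+\overline C_n-f^-\underline C_n\big).
\end{equation}
They satisfy
\begin{equation}\label{eq:G}
\underline\Ic^{(n)}\le\Ic\le\overline\Ic^{(n)},\qquad G^{(n)}=\int|f|\,h^{(n)} .
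\end{equation}

\section{Convergence Analysis}\label{sec:conv}

We first define the interval that appears in the theorem. Let $g(\cdot\,;\mu,\sigma)$ be the density of $\mathcal N(\mu,\sigma^2)$. Then $b_1=c\,g(\cdot\,;\mu,\sigma)$, with $\sigma^2=1/\nu(t_1)$, $\mu=t_1-\sigma^2\dot\phi(t_1)$ and $c=\int b_1$. For $\varepsilon>0$ and $s\ne0$, put
\begin{equation}\label{eq:constants}
\mu_s=\mu+\frac{k\sigma^2}s,\qquad
c_s=c\,|s|^k\exp\Big(-k+\frac{k\mu}s+\frac{k^2\sigma^2}{2s^2}\Big),\qquad
r_s=\sqrt{\frac{2\sigma^2c_s}\varepsilon}.
\end{equation}
These are the constants of \cite{MCE} (see Appendix~A). Fix $s_1<0<s_0$ and set
\[
K^-=[\min(0,\mu_{s_1}-r_{s_1}),0],\qquad
K^+=[0,\max(0,\mu_{s_0}+r_{s_0})],\qquad
K=K_\varepsilon=K^-\cup K^+ .
\]
Let $E^-$ and $E^+$ be the open half-lines to the left and to the right of $K$. Finally, let $\kappa_K<\infty$ be the supremum of $\kappa$ on the compact set $\{t:\dist(t,K)\le\eta_1(K)\}$.

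\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:gap}
For all $x\in\bR$ and $t\in\T^{(n)}$, we have $h^{(n)}(x)\le\kappa(t)(x-t)^2\,\overline C_n(x)$.
\end{lemma}

\begin{proof}
With $\delta=\kappa(t)(x-t)^2$,
\[
\underline C_n(x)\ \ge\ \underline b(x;t)\ =\ e^{-\delta}\,\overline b(x;t)\ \ge\ e^{-\delta}\,\overline C_n(x)\ \ge\ (1-\delta)\,\overline C_n(x).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tail}
Both $\int_{E^+}|f|\,b_1$ and $\int_{E^-}|f|\,b_1$ are strictly less than $\varepsilon/4$.
\end{lemma}

\begin{proof}
If $x$ has the sign of $s$, then $0<x/s\le e^{x/s-1}$. Completing the square gives
\[
|x|^kb_1(x)\le|s|^ke^{k(x/s-1)}\,c\,g(x;\mu,\sigma)=c_s\,g(x;\mu_s,\sigma).
\]
By symmetry and Chebyshev's inequality, which is strict for a normal law, the right side has integral less than $c_s\sigma^2/(2r_s^2)=\varepsilon/4$ on each of $\{x>\mu_s+r_s\}$ and $\{x<\mu_s-r_s\}$. Take $s=s_0$ on $E^+$ and $s=s_1$ on $E^-$.
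\end{proof}

\subsection{Convergence theorem}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} and \eqref{eq:keep} hold, and let $\varepsilon>0$ and $K=K_\varepsilon$.
\begin{enumerate}
\item[(i)] For every $n\ge1$, we have $\int_{E^\pm}|f|\,h^{(n)}<\varepsilon/4$ and
\begin{equation}\label{eq:main}
G^{(n)}\le\int_{\bR\setminus K}|f|\,b_1+M\kappa_K\,\eta_n(K)^2 .
\end{equation}
\item[(ii)] If $\eta_n(K)\to0$, there is $n_0$ such that, for all $n\ge n_0$,
\begin{equation}\label{eq:global}
0\le G^{(n)}\le\frac\varepsilon2\le\varepsilon\big(1+\mu_{s_0}+|\mu_{s_1}|+r_{s_0}+r_{s_1}\big).
\end{equation}
\item[(iii)] If $k$ is odd, then for every $n\ge1$,
\begin{equation}\label{eq:outside}
\int_{\bR\setminus K^+}f^+h^{(n)}\le\frac\varepsilon2,\qquad
\int_{\bR\setminus K^-}f^-h^{(n)}\le\frac\varepsilon2 .
\end{equation}
If $k$ is even, the second bound holds for every $n$, and the first holds for $n\ge n_0$ under the hypothesis of (ii).
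\item[(iv)] If $\eta_n(K_\varepsilon)\to0$ for every $\varepsilon>0$, then $G^{(n)}\to0$, $\underline\Ic^{(n)}\to\Ic$ and $\overline\Ic^{(n)}\to\Ic$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Outside $K$ we use $h^{(n)}\le b_1$, so the tail bounds follow from Lemma~\ref{lem:tail}. For $x\in K$, a nearest point $t\in\T^{(n)}$ satisfies $|x-t|\le\eta_n(K)\le\eta_1(K)$. Lemma~\ref{lem:gap} and \eqref{eq:order} therefore give
\[
h^{(n)}(x)\le\kappa_K\,\eta_n(K)^2\,b_1(x).
\]
Multiplying by $|f|$ and integrating yields \eqref{eq:main}.

(ii) The first term on the right of \eqref{eq:main} is a constant less than $\varepsilon/2$, by Lemma~\ref{lem:tail}, and the second tends to $0$. The last inequality in \eqref{eq:global} holds because $\mu_{s_0}+|\mu_{s_1}|\ge\mu_{s_0}-\mu_{s_1}\ge0$.

(iii) For odd $k$, the integrals in \eqref{eq:outside} are the tail integrals of (i). For even $k$, the second is zero and the first is at most $G^{(n)}$.

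(iv) Apply (ii) for every $\varepsilon>0$ and use \eqref{eq:G}.
\end{proof}

\begin{remark}
If $\eta_n(K)=O(2^{-n})$, as for dyadic grids, the contribution of $K$ to the gap is $O(4^{-n})$. The rate given in \cite[Remark~2]{MCE} is $O(2^{-n})$.
\end{remark}

\begin{remark}
The grids of \cite{MCE} are nested, as is used in the proof of Lemma~3 there, so \eqref{eq:keep} is not an extra hypothesis. The conclusions for large $n$ also hold without it. Indeed, let $t_1\in K$ and $\eta_n(K)\to0$, and choose $u_n\in\T^{(n)}$ with $u_n\to t_1$. For large $n$, the proof of \eqref{eq:main} applies with $\overline b(\cdot\,;u_n)$ in place of $b_1$, including in $M$. The derivative of the differentiable convex function $\phi$ is continuous, so the mass, mean and variance of $\overline b(\cdot\,;u_n)$ tend to those of $b_1$. Hence its integrals against $|f|$, over $\bR$ and over $\bR\setminus K$, converge too, and $\limsup_nG^{(n)}\le\int_{\bR\setminus K}|f|\,b_1<\varepsilon/2$.
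\end{remark}

\subsection{Comparison with the original statement}

As printed, \cite[Thm.~1]{MCE} fixes one $\varepsilon$ and assumes $\T^{(n)}\subset K$ and $\eta_n(K)\to0$. It asserts \eqref{eq:outside} for all $k$ and $n$, the bound on $|G^{(n)}|$ by the last member of \eqref{eq:global} for large $n$, and the limits in (iv). Theorem~\ref{thm} does not need the inclusion $\T^{(n)}\subset K$, and it contains these assertions except on two points. One example shows that both exceptions are forced.

Take $\phi(x)=x^2/2$, $\nu\equiv1$, $\beta\equiv2$ and $t_1=0$. Then $\overline b(x;t)=\pi(x)$ and $\underline b(x;t)=\pi(x)e^{-(x-t)^2/2}$, so that
\begin{equation}\label{eq:example}
h^{(n)}(x)=e^{-x^2/2}\Big(1-e^{-\dist(x,\T^{(n)})^2/2}\Big).
\end{equation}
The nested grids $\T^{(1)}=\{0\}$ and $\T^{(n)}=K\cap2^{-n}\mathbb Z$, $n\ge2$, satisfy all the printed hypotheses.

\paragraph{Even powers.}
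For even $k$, the function $f^+$ does not vanish on the negative half-line, and
\[
\int_{\bR\setminus K^+}f^+h^{(1)}\ge\int_{-\infty}^0x^k\big(e^{-x^2/2}-e^{-x^2}\big)\,dx>0 .
\]
This lower bound does not depend on $\varepsilon$. The first bound of \eqref{eq:outside} thus fails at $n=1$ when $\varepsilon$ is small.

\paragraph{Grids confined to one interval.}
Whenever $\T^{(n)}\subset K$, formula \eqref{eq:example} gives
\[
G^{(n)}\ge\int_\bR|x|^ke^{-x^2/2}\Big(1-e^{-\dist(x,K)^2/2}\Big)\,dx>0 .
\]
This lower bound does not depend on $n$, so $G^{(n)}\not\to0$.

The proof in \cite{MCE} reaches the limit by applying its error bound to one sequence of grids for every $\varepsilon$, which presupposes the hypothesis of (iv). Since $K_\varepsilon$ increases to $\bR$ as $\varepsilon\downarrow0$, this hypothesis says that the grids refine every compact set, the form in which the condition is discussed in \cite[Sec.~4.3]{MCE}.

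No weaker condition on the grids suffices in general. In the example, suppose that $\eta_n(K)\ge2a>0$ for some compact $K$ and infinitely many $n$. For each such $n$, there is an interval of radius $a$, centered in $K$, on which $\dist(\cdot,\T^{(n)})\ge a$. By \eqref{eq:example},
\[
G^{(n)}\ge\big(1-e^{-a^2/2}\big)\min_{y\in K}\int_{y-a}^{y+a}|x|^ke^{-x^2/2}\,dx>0,
\]
and again $G^{(n)}\not\to0$.

\section{Extension to the multidimensional setting}\label{sec:multi}

Lemma~\ref{lem:tail} serves only to recover the explicit interval of \cite{MCE}. Convergence itself needs only Lemma~\ref{lem:gap}, which depends neither on the dimension nor on $f$.

Following \cite[Sec.~7]{MCE}, let $\phi:\bR^d\to\bR$ be differentiable, and let $\mathbf A(t)$ and $\mathbf B(t)$ be symmetric positive definite matrices such that, for all $x,t\in\bR^d$,
\[
\tfrac12(x-t)^\top\mathbf B(t)(x-t)\le\phi(x)-\phi(t)-\nabla\phi(t)^\top(x-t)\le\tfrac12(x-t)^\top\mathbf A(t)(x-t).
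\]
Define $\underline b$ and $\overline b$ with the quadratic forms of $\mathbf A(t)$ and $\mathbf B(t)$, respectively. Define the envelopes and $b_1$ as in Section~\ref{sec:bounds}, and the integral bounds by \eqref{eq:bounds}. Put $\kappa(t)=\frac12\|\mathbf A(t)-\mathbf B(t)\|$, in the operator norm.

\begin{corollary}
Assume \eqref{eq:keep}, that $\kappa$ is bounded on compact sets, and that $f:\bR^d\to\bR$ is measurable with $M=\int|f|\,b_1<\infty$. Then, for every nonempty compact $K\subset\bR^d$ and every $n\ge1$,
\[
G^{(n)}\le\int_{\bR^d\setminus K}|f|\,b_1+M\kappa_K\,\eta_n(K)^2 .
\]
If $\eta_n(K)\to0$ for every such $K$, then $\underline\Ic^{(n)}\to\Ic$ and $\overline\Ic^{(n)}\to\Ic$.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:gap} holds with
\[
\delta=\tfrac12(x-t)^\top\big(\mathbf A(t)-\mathbf B(t)\big)(x-t)\le\kappa(t)\|x-t\|^2,
\]
and the proof of \eqref{eq:main} is then unchanged. For the limit, take $K$ to be the closed ball of radius $R$ about the origin, let $n\to\infty$, and then let $R\to\infty$.
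\end{proof}

\section{Conclusion}

At each point, the relative gap between the Gaussian envelopes is at most half the difference of the two curvatures at a nearest node, times the squared distance to that node. Integrating this inequality against the first majorant proves the convergence theorem of \cite{MCE}, with its two necessary corrections, and extends the convergence to every dimension.

\section*{Appendix A. Identification of the constants}

The constants of \cite[Lemma~4]{MCE} are written $(\widetilde\mu(s),\widetilde\sigma(s),\widetilde C(s))$ for $s>0$ and $(\widehat\mu(s),\widehat\sigma(s),\widehat C(s))$ for $s<0$. In both cases the first two are $\mu_s$ and $\sigma$, and the third is
\[
c\,\exp\left(-\frac{(s-\mu)^2}{2\sigma^2}+k\ln|s|+\frac{\sigma^2}2\Big(\frac{s-\mu}{\sigma^2}-\frac ks\Big)^2\right).
\]
Expanding the square reduces the exponent to $k\ln|s|-k+k\mu/s+k^2\sigma^2/(2s^2)$, so this constant is the $c_s$ of \eqref{eq:constants}. The sets $K^\pm$ and the last member of \eqref{eq:global} are therefore exactly those of \cite[Thm.~1]{MCE}.

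\begin{thebibliography}{9}

\bibitem{ES}
M.~Evans, T.~Swartz, \emph{Approximating Integrals via Monte Carlo and Deterministic Methods}, Oxford University Press, 2000.

\bibitem{GW}
W.~R. Gilks, P.~Wild, Adaptive rejection sampling for Gibbs sampling, \emph{Applied Statistics} 41 (1992) 337--348.

\bibitem{Rote}
G.~Rote, The convergence rate of the Sandwich algorithm for approximating convex functions, \emph{Computing} 48 (1992) 337--361.

\bibitem{BC}
L.~Breiman, A.~Cutler, A deterministic algorithm for global optimization, \emph{Mathematical Programming} 58 (1993) 179--199.

\bibitem{MCE}
S.~Martin, E.~Chouzenoux, V.~Elvira, A novel sequential method for building upper and lower bounds of moments of distributions, arXiv:2512.01761. Numbering refers to the version that includes the multidimensional extension.

\bibitem{HLD}
W.~H\"ormann, J.~Leydold, G.~Derflinger, \emph{Automatic Nonuniform Random Variate Generation}, Springer, 2004.

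\bibitem{RLI}
A.~M. Raim, J.~A. Livsey, K.~M. Irimata, Rejection sampling with vertical weighted strips, arXiv:2401.09696.

\end{thebibliography}

\end{document}
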